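\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Global Convergence of Monte Carlo Co-Ordinate Ascent\\ Variational Inference, and Its Exact Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo Co-ordinate Ascent Variational Inference (MC-CAVI) replaces the expectations in CAVI by averages over $N$ samples. Ye, Beskos, De Iorio and Hao proved that, for large $N$, a run started near an isolated local maximiser of the evidence lower bound (ELBO) comes close to that maximiser at least once. We prove a global theorem for the version of the algorithm in which every block carries $N$ samples. From any starting value, each iterate after time $e^{Nt}$ is, with overwhelming probability, near a maximiser whose ELBO barrier is at least $t$. Conversely, a maximiser with barrier above $t$ holds the algorithm until time $e^{Nt}$. Thus MC-CAVI finds a \emph{global} maximiser, and we identify the exact exponent of the worst-case time it needs. Log-concavity is not assumed, maximisers need not be isolated, and one MCMC move per sample and iteration is enough. For bounded sufficient statistics and sample sizes $N_k\sim c\log k$, we find the sharp threshold on $c$ for convergence to the global maximum. An example shows that evaluating one of the expectations exactly can destroy global convergence.
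\end{abstract}

\section{Introduction}

Mean-field Variational Inference (VI) approximates a posterior by a product law. Let $x$ be the data and $z=(z_1,\ldots,z_b)$ the latent variables, split into blocks. The task is to maximise
\[
\ELBO(q)=\E_q[\log p(z,x)]-\E_q[\log q(z)],\qquad q(z)=\prod_{i=1}^b q_i(z_i).
\]
Co-ordinate Ascent VI (CAVI) does so by cycling through the updates
\begin{equation}\label{eq:cavi}
q_i(z_i)\propto\exp\{\E_{-i}[\log p(z,x)]\},
\end{equation}
where $\E_{-i}$ integrates over the other factors. These integrals are often intractable, for instance when a block is subject to hard constraints. The MC-CAVI algorithm of Ye et al.~\cite{ye} estimates them from $N$ Monte Carlo samples.

Write $\lambda^k$ for the variational parameter after $k$ iterations of MC-CAVI, and let $\lambda^*$ be an isolated local maximiser of the ELBO. Theorem 1 of \cite{ye} assumes, among other things, that one MC-CAVI step converges to one CAVI step as $N\to\infty$. It concludes that, for starting values near $\lambda^*$ and any $\epsilon>0$, there is a $k_0$ with
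\begin{equation}\label{eq:old}
\lim_{N\to\infty}\Prob\big(|\lambda^k-\lambda^*|<\epsilon\text{ for some }k\le k_0\big)=1.
\end{equation}
This leaves open how long the iterates stay near $\lambda^*$, what happens from other starting values, and which maximiser is found in the long run.

We answer these questions by observing that MC-CAVI, with all blocks sampled, is a Gibbs sampler whose energy is the negative ELBO and whose inverse temperature is $N$, in the sense of large deviations. The relevant quantity is the \emph{depth} of a maximiser: the amount of ELBO that must be given up on the way to a better point. Our contributions are as follows.
\begin{itemize}
\item[(i)] From any starting value, the iterates after time $e^{Nt}$ concentrate near maximisers of depth at least $t$, and a maximiser of depth above $t$ holds the algorithm until that time (Theorem \ref{th:main}). This gives global convergence, with a sharp exponent for the running time (Corollary \ref{cor:global}). The MCMC runs inside the algorithm need not reach equilibrium.
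\item[(ii)] Let the sufficient statistics be bounded, let $N_k\sim c\log k$, and let $D^*$ be the largest depth of a non-global maximiser. The ELBO converges in probability to its global maximum if $cD^*<1$, and it fails to do so if $cD^*>1$ (Theorem \ref{th:schedule}).
\item[(iii)] Sampling every block matters. If one expectation is evaluated exactly, the algorithm can settle arbitrarily far below the global maximum (Proposition \ref{pr:exact}).
\end{itemize}

\begin{remark}[Earlier Work]
The proof of \eqref{eq:old} adapts a result of Chan and Ledolter \cite{chan} on Monte Carlo EM. For that algorithm, Fort and Moulines \cite{fort} obtain almost sure convergence to stationary points under increasing sample sizes. Rates for exact CAVI are known under log-concavity \cite{arnese,lavenant} or under contraction conditions around a fixed point \cite{bpy,caprio}. Particle algorithms for mean-field VI have been analysed under strong log-concavity \cite{du}, and beyond it with an error floor set by the lack of convexity \cite{nguyen}. These results do not describe the passage from one maximiser to another, and we know of no earlier global result for MC-CAVI.

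Several of our ideas come from simulated annealing. Depths and the logarithmic threshold are due to Hajek \cite{hajek}, and our path argument is in the style of Holley and Stroock \cite{hs}. Replicating latent variables in order to lower a temperature was used for point estimation by Doucet et al.~\cite{same} and by Gaetan and Yao \cite{gaetan}. The closest work is that of Yasodharan and Sundaresan \cite{ys}. For continuous-time mean-field jump processes on a finite state space, they derive exponential time scales from Freidlin--Wentzell theory and show that adding particles logarithmically slowly leads to a global minimum of the associated entropy function. Their setting does not include MC-CAVI, in which all particles of a block move at once on a general state space. We argue through entropy dissipation instead.
\end{remark}

Section \ref{sec:alg} describes the algorithm and states the theorems. Section \ref{sec:ex} contains examples, and Section \ref{sec:disc} discusses what remains open. All proofs are in the appendices.

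\section{MC-CAVI Algorithm}\label{sec:alg}

\subsection{Description of the Algorithm}

Block $z_i$ takes values in a Borel subset $\mathsf S_i$ of a Euclidean space, which may be discrete or may encode hard constraints. Throughout, $|\cdot|$ is the maximum norm and $\dist$ is the corresponding distance.

\begin{assumption}[Structure of the Target]\label{as:target}
There are probability measures $\nu_i$ on $\mathsf S_i$, measurable maps $T_i:\mathsf S_i\to\R^{d_i}$, and a polynomial $\Phi$ on $\R^d=\R^{d_1}\times\cdots\times\R^{d_b}$, affine in each of its $b$ arguments, such that
\[
p(z,x)\,dz=\exp\{\Phi(T_1(z_1),\ldots,T_b(z_b))\}\prod_{i=1}^b\nu_i(dz_i).
\]
The exponent is bounded above in $z$, and $\int e^{a|T_i|}d\nu_i<\infty$ for some $a>0$ and all $i$.
\end{assumption}

After removing null sets and redundant co-ordinates, we may assume that no $T_i$ lies $\nu_i$-almost surely in a hyperplane. Put
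\[
A_i(\lambda_i)=\log\int e^{\langle\lambda_i,T_i\rangle}d\nu_i,\qquad
q_i(dz_i|\lambda_i)=e^{\langle\lambda_i,T_i(z_i)\rangle-A_i(\lambda_i)}\nu_i(dz_i).
\]
Let $\Lambda_i$ be the interior of $\{A_i<\infty\}$ and let $\Lambda=\prod_i\Lambda_i$. For $\lambda\in\Lambda$, write $q(\lambda)$ for the product of the factors and $A(\lambda)=\sum_iA_i(\lambda_i)$. The mean of $T=(T_1,\ldots,T_b)$ under $q(\lambda)$ is $\nabla A(\lambda)$, and $\nabla A$ is a homeomorphism from $\Lambda$ onto an open set.

Let $\mathsf C$ be the product of the closed convex hulls of the sets $T_i(\mathsf S_i)$. Since $\Phi$ is affine in each argument, it is bounded above on $\mathsf C$. Define
\[
\ell_i(u)=\nabla_{u_i}\Phi(u),\qquad \ell=(\ell_1,\ldots,\ell_b).
\]
The function $\ell_i$ depends only on $u_{-i}$, the blocks of $u$ other than the $i$th. For $u\in\mathsf C$ the function $\langle\ell_i(u),T_i\rangle$ is bounded above, so $\ell_i(u)\in\Lambda_i$. The CAVI update \eqref{eq:cavi} is $\lambda_i\leftarrow\ell_i(\nabla A(\lambda))$.

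MC-CAVI stores a configuration $Z$ of $N$ particles per block and replaces $\nabla A(\lambda)$ by
\[
m=m(Z)=(m_1,\ldots,m_b),\qquad m_i=\frac1N\sum_{n=1}^NT_i(z_i^{(n)}).
\]
Given Markov kernels $K_{i,\lambda_i}$ on $\mathsf S_i$, measurable in $\lambda_i$, it runs as follows.
\begin{itemize}
\item Step 0: Choose $\lambda^0\in\Lambda$. Draw all particles independently, those of block $i$ from $q_i(\cdot|\lambda_i^0)$.
\item Step $k\ge1$: For $i=1,\ldots,b$:
\begin{itemize}
\item set $\lambda_i^k=\ell_i(m)$, using the current $m$;
\item move the $N$ particles of block $i$ independently with $K_{i,\lambda_i^k}$, and recompute $m_i$.
\end{itemize}
\end{itemize}

\subsection{Applicability}

\begin{assumption}[Sampling Kernels]\label{as:kernel}
For $u\in\mathsf C$, the kernel $K=K_{i,\ell_i(u)}$ leaves $q_i=q_i(\cdot|\ell_i(u))$ invariant. For each $R$ there is a $\gamma\in(0,1]$ such that, whenever $|u_{-i}|\le R$,
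\[
\Var_{q_i}(Kg)\le(1-\gamma)\Var_{q_i}(g)\quad\text{for all }g\in L^2(q_i).
\]
\end{assumption}

This holds for \emph{independent sampling}, that is, for $K(z_i,\cdot)=q_i$. It also holds for a single Metropolis--Hastings move with independent proposal $\nu_i$. Indeed, Assumption \ref{as:target} gives a bound $dq_i/d\nu_i\le1/\gamma$ that is uniform over $|u_{-i}|\le R$, and then $K(z_i,\cdot)\ge\gamma q_i$. With this kernel, one MC-CAVI step generally does not approach a CAVI step as $N\to\infty$.

Apart from its two boundedness and moment conditions, Assumption \ref{as:target} describes the class of targets identified in \cite[Section 2.2]{ye} as suitable for MC-CAVI when every block is sampled.

\begin{remark}[Version of the Algorithm]\label{rem:version}
With $b=2$ and independent sampling, the recursion above is exactly Algorithm 1 of \cite{ye}, with both expectations estimated. For $b\ge3$, that algorithm draws fresh joint samples for each update. We store the moments of each block and reuse them, as the implementations in \cite[Section 3.3 and Appendix D]{ye} do. This amounts to the product-form estimator of \cite{kuntz}. Unlike those implementations, we sample every block, and we use $N$ parallel chains in place of one chain of length $N$.
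\end{remark}

\subsection{Global Convergence of MC-CAVI}

We express the ELBO in mean parameters, as in \cite{wj}. With $A^*$ the convex conjugate of $A$, let
\[
L(u)=\Phi(u)-A^*(u),\qquad F(u)=\max L-L(u),\qquad u\in\R^d.
\]
The function $F$ is infinite outside $\mathsf C$. It is lower semicontinuous with compact sublevel sets, because $0\in\Lambda$ and $\Phi$ is bounded above on $\mathsf C$. We have $\ELBO(q(\lambda))=L(\nabla A(\lambda))$, and $\ELBO(q)\le L(\E_qT)$ for every product law $q$ with finite ELBO. Together with Lemma \ref{lem:land}(ii) below, this shows that $\max L$ is the maximum of the ELBO over all product laws. So $F$ measures the ELBO gap.

\begin{define}
Let $H(u,v)$ be the infimum, over continuous paths from $u$ to $v$, of the supremum of $F$ along the path. If $F(u)<\infty$, the \emph{depth} of $u$ is
\[
D(u)=\inf\{H(u,v):F(v)<F(u)\}-F(u),
\]
with $D(u)=\infty$ when $F(u)=0$. For $t>0$ and $0\le h<\infty$, set
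\begin{align*}
W_t(h)&=\{u:F(u)\le h,\ D(u)\ge t\},\\
B_t(u)&=\{v:F(v)\le F(u),\ H(u,v)\le F(u)+t\},\\
D^*(h)&=\sup\{D(u):0<F(u)\le h\},\qquad\text{with }\sup\emptyset=0.
\end{align*}
\end{define}

Thus $B_t(u)$ consists of the points at least as good as $u$ that can be reached from $u$ by giving up at most $t$. Two lemmas precede the main result. The first links the algorithm to the measure
\[
\Pi_N(dZ)=\frac1{\Gamma_N}\,e^{N\Phi(m(Z))}\prod_{i=1}^b\prod_{n=1}^N\nu_i(dz_i^{(n)}),
\]
where $\Gamma_N$ is the normalising constant. The second concerns $F$ alone.

\begin{lemma}\label{lem:gibbs}
Let Assumptions \ref{as:target}--\ref{as:kernel} hold.
\begin{itemize}
\item[(i)] Under $\Pi_N$, given the other blocks, the particles of block $i$ are independent with law $q_i(\cdot|\ell_i(m))$. Every block update of MC-CAVI therefore leaves $\Pi_N$ invariant.
\item[(ii)] As $N\to\infty$, $N^{-1}\log\Gamma_N\to\max L$. For open $O$ and closed $E$ in $\R^d$,
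\[
\liminf_N\tfrac1N\log\Pi_N(m\in O)\ge-\inf_OF,\qquad
\limsup_N\tfrac1N\log\Pi_N(m\in E)\le-\inf_EF.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:land}
Let Assumption \ref{as:target} hold, and let $t>0$ and $0\le h<\infty$.
\begin{itemize}
\item[(i)] There is a $c_h>0$ such that, whenever $F(u),F(v)\le h$ and $1\le i\le b$,
\[
H(u,v)\le\max\{F(u),F(v)\}+c_h|u_{-i}-v_{-i}|.
\]
\item[(ii)] If $D(u)>0$, then $u$ is a local maximiser of $L$ and $u=\nabla A(\ell(u))$. Hence $\ell(u)$ is a fixed point of CAVI, with ELBO equal to $L(u)$. If $D(u)>t$, then $F$ and $D$ are constant on $B_t(u)$.
\item[(iii)] The sets $B_t(u)$ and $W_t(h)$ are compact, $F$ and $D$ take finitely many values on $W_t(h)$, and $D^*(h)<\infty$.
\end{itemize}
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:target}--\ref{as:kernel} hold. Fix any $\lambda^0\in\Lambda$ and $t,\epsilon>0$, and let $h_0=\max L-\ELBO(q(\lambda^0))$.
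\begin{itemize}
\item[(i)] There is an $\alpha>0$ such that, for all large $N$,
\[
\inf_{k\ge e^{Nt}}\Prob\big(\dist(\lambda^k,\ell(W_t(h_0)))<\epsilon\big)\ge1-e^{-\alpha N}.
\]
\item[(ii)] Let $D(u)>t$. Suppose that either (a) $\lambda^0=\ell(u)$, or (b) sampling is independent and CAVI started from $\lambda^0$ converges to $\ell(u)$. Then there are $\alpha>0$ and $k_0$, with $k_0=1$ in case (a), such that for all large $N$,
\[
\inf_{k_0\le k\le e^{Nt}}\Prob\big(\dist(\lambda^k,\ell(B_t(u)))<\epsilon\big)\ge1-e^{-\alpha N}.
\]
\end{itemize}
\end{theorem}

If $t>D^*(h)$, then $W_t(h)$ is the set of global maximisers. If $t<D^*(h)$, some $u$ has $0<F(u)\le h$ and $D(u)>t$, and all points of $B_t(u)$ have the same gap as $u$. Since the ELBO is continuous on $\Lambda$, we obtain the following.

\begin{corollary}\label{cor:global}
Let Assumptions \ref{as:target}--\ref{as:kernel} hold, and put $P_{N,k}(\epsilon)=\Prob(\ELBO(q(\lambda^k))>\max L-\epsilon)$.
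\begin{itemize}
\item[(i)] If $t>D^*(h)$, then $\inf_{k\ge e^{Nt}}P_{N,k}(\epsilon)\to1$ as $N\to\infty$, for every $\epsilon>0$ and every starting value with $h_0\le h$.
\item[(ii)] If $0<t<D^*(h)$, then $\sup_{1\le k\le e^{Nt}}P_{N,k}(\epsilon)\to0$ as $N\to\infty$, for some $\epsilon>0$ and some starting value with $h_0\le h$.
\end{itemize}
Both limits are approached exponentially fast in $N$.
\end{corollary}

In this sense, the worst-case time to reach the global maximum from an initial gap of at most $h$ is $e^{N(D^*(h)+o(1))}$.

\begin{remark}[Comparison with the Local Theorem]
Let $\lambda^*$ be an isolated local maximiser and $u=\nabla A(\lambda^*)$. By lower semicontinuity, the minimum of $F$ on a small sphere around $u$ exceeds $F(u)$. So $D(u)>t$ and $B_t(u)=\{u\}$ for small $t$, and $\ell(u)=\lambda^*$. Under the conditions of \cite[Lemma 1]{ye}, CAVI converges to $\lambda^*$ from a neighbourhood. For independent sampling, Theorem \ref{th:main}(ii) then gives \eqref{eq:old}. A union bound adds that the iterates stay within $\epsilon$ of $\lambda^*$ for exponentially many consecutive steps. If $\lambda^*$ is not global, part (i) with $t>D(u)$ shows that they do eventually leave. MC-CAVI therefore need not track CAVI uniformly in time, however large $N$ is.
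\end{remark}

\subsection{Choice of the Sample Size}

Ye et al.\ recommend increasing $N$ during the run. The next theorem determines how fast this can be done without losing global convergence. Let step $k$ use $N_k$ particles per block. When $N_k>N_{k-1}$, each block receives its extra particles, drawn from $\nu_i$, just before it is moved. For independent sampling, this simply means making $N_k$ draws.

Put $D^*=\sup_hD^*(h)$. If $T$ is bounded, all points of positive depth lie in the compact set $\nabla A(\ell(\mathsf C))$, on which $F$ is continuous. In that case $D^*<\infty$.

\begin{theorem}\label{th:schedule}
Let Assumptions \ref{as:target}--\ref{as:kernel} hold with $T$ bounded. Let $(N_k)$ be non-decreasing with $N_k/\log k\to c\in(0,\infty)$. Then, for every $\lambda^0$ and $\epsilon>0$:
\begin{itemize}
\item[(i)] $\Prob\big(\dist(\lambda^k,\ell(\{D\ge1/c\}))<\epsilon\big)\to1$ as $k\to\infty$;
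\item[(ii)] if $D(u)>1/c$, then $\liminf_k\Prob\big(\dist(\lambda^k,\ell(B_{1/c}(u)))<\epsilon\big)>0$.
\end{itemize}
In particular, if $cD^*<1$, then $\ELBO(q(\lambda^k))\to\max L$ in probability from every starting value. If $cD^*>1$, this convergence fails from every starting value.
\end{theorem}

Lemmas \ref{lem:gibbs} and \ref{lem:land} are proved in Appendix \ref{app:lem}, and the two theorems in Appendices \ref{app:main} and \ref{app:schedule}.

\section{Examples}\label{sec:ex}

\subsection{Models Covered by the Theorems}

The model with hard constraints in \cite[Section 3.3]{ye} has observations $y_j\sim\mathrm N(\vartheta+\kappa_j,\theta^{-1})$ for $1\le j\le n$. Its blocks are $\vartheta$, $\theta$ and the pairs $(\kappa_j,\psi_j)$, which satisfy $|\kappa_j|<\psi_j<2$. They are independent a priori, with $\vartheta\sim\mathrm N(0,10)$ and $\theta\sim\mathrm{Gamma}(1,1)$. Take the priors as reference measures, except for $\theta$, where we take $\mathrm{Gamma}(1+n/2,1)$. The exponent in Assumption \ref{as:target} is then
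\[
\mathrm{const.}-\frac\theta2\sum_{j=1}^n(y_j-\vartheta-\kappa_j)^2.
\]
It is bounded above, and it is affine in each of the statistics $\theta$, $(\vartheta,\vartheta^2)$ and $(\kappa_j,\kappa_j^2)$. These all have an exponential moment, so Theorem \ref{th:main} applies.

The same reasoning covers Gaussian mixtures with known variances and weights and with Gaussian priors on the means. Both theorems apply to every positive distribution on a finite product space, including Ising and Potts models at any temperature.

\subsection{A Model with One Exact Update}

Algorithm 1 of \cite{ye} allows tractable expectations to be evaluated exactly. Corollary \ref{cor:global}(i) does not extend to that case. Take $z_1\in\{0,1\}$, $z_2\in\{1,2,3\}$ and, up to a constant factor,
\[
p(z,x)=e^{\beta G_{z_2}(z_1)},\qquad G_1(s)=-8s,\quad G_2(s)=-1-4s,\quad G_3(s)=7s-6.5.
\]

\begin{proposition}\label{pr:exact}
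In this model, update $q_1$ exactly, and update $q_2$ from $N$ independent samples of $q_1$. Let $q^k$ be the resulting approximation after $k$ iterations. For all large $\beta$ and every starting value,
\[
\lim_{N\to\infty}\liminf_{k\to\infty}\Prob\big(\ELBO(q^k)\le\max\ELBO-\beta/2+\log6\big)=1.
\]
\end{proposition}

The proof is in Appendix \ref{app:exact}. When both blocks of the same model are sampled, Corollary \ref{cor:global} gives convergence to the global maximum.

\section{Discussion}\label{sec:disc}

When all blocks use the same sample size, the Monte Carlo error of MC-CAVI acts as thermal noise for the ELBO. Small samples let the algorithm leave poor maximisers, and large samples hold it in place. The depths of the maximisers determine the time scale for fixed $N$ and the admissible growth of $N_k$.

The results are asymptotic in $N$ for a fixed model. They do not promise fast global optimisation: by Corollary \ref{cor:global}(ii), the algorithm needs exponential time whenever there are traps. We have not treated the critical case $cD^*=1$, nor growing sample sizes with unbounded statistics. The variants in Remark \ref{rem:version} that use a single chain, or fresh joint samples with $b\ge3$, are also outside our results, since the proof of Lemma \ref{lem:gibbs}(i) does not apply to them.

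\appendix

\section{Proofs of Lemmas \ref{lem:gibbs} and \ref{lem:land}}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
Part (i): Since $\Phi$ is affine in $m_i$, we have $N\Phi(m)=\sum_n\langle\ell_i(m),T_i(z_i^{(n)})\rangle$ plus a function of the other blocks. This identifies the conditional law, which the update preserves by Assumption \ref{as:kernel}.

Part (ii): The function $A$ is finite near $0$. By Cram\'er's theorem \cite[Corollary 6.1.6]{dz}, the law of $m$ under the product reference measure satisfies a large deviation principle on $\mathsf C$ with good rate function $A^*$. Varadhan's lemma and its tilted form \cite[Theorems III.13 and III.17]{dh} apply to any continuous $\Phi$ that is bounded above. They state that $N^{-1}\log\E[e^{N\Phi(m)}]\to\sup(\Phi-A^*)$, and that the laws tilted by $e^{N\Phi}$ satisfy a large deviation principle with rate function $\sup(\Phi-A^*)-(\Phi-A^*)=F$.
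\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:land}]
Part (i): Let $c_h/2$ be a positive Lipschitz constant of $\Phi$ on a cube containing $\{F\le h\}$. Let $v'$ agree with $v$ in block $i$ and with $u$ elsewhere. Then $\Phi$ is affine on the segment from $u$ to $v'$, and $|v-v'|=|u_{-i}-v_{-i}|$. Hence, for $0\le s\le1$,
\[
\Phi((1-s)u+sv)\ge(1-s)\Phi(u)+s\Phi(v)-c_h|u_{-i}-v_{-i}|.
\]
As $A^*$ is convex, the straight path from $u$ to $v$ gives the bound.

Part (ii): Let $D(u)>0$. By (i), no point close to $u$ has smaller $F$, and neither does any point that differs from $u$ in one block only. So $u$ is a local maximiser of $L$, and $u_i$ maximises $\langle\ell_i(u),\cdot\rangle-A_i^*$. The latter means that $u_i$ is a subgradient of $A_i$ at $\ell_i(u)\in\Lambda_i$, that is, $u_i=\nabla A_i(\ell_i(u))$.

Now let $D(u)>t$ and $v\in B_t(u)$. The definition of $D(u)$ forces $F(v)=F(u)$. Concatenating paths gives $D(u)\le\max\{t,D(v)\}$ and $D(v)\le\max\{t,D(u)\}$, so $D(v)=D(u)$.

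Part (iii): For finite $h'\ge h$, the set
\begin{equation}\label{eq:compact}
\{v:F(v)\le h,\ H(u,v)\le h'\}
\end{equation}
is compact. Indeed, if points $v^n$ of this set converge to $v$, then $F(v)\le h$, and $H(v^n,v)\le h+o(1)$ by (i), so $H(u,v)\le h'$. In particular $B_t(u)$ is compact.

Suppose that $u\in W_t(h)$, $F(v)\le F(u)$ and $|u-v|\le t/(2c_h)$. Then $v\in B_{t/2}(u)$ by (i), so $F$ and $D$ agree at $u$ and $v$ by (ii). Any two points of $W_t(h)$ within distance $t/(2c_h)$ therefore have the same $F$ and $D$. As $W_t(h)$ is bounded, only finitely many values occur. If $u^n\in W_t(h)$ and $u^n\to v$, then $F(u^n)$ is eventually constant and at least $F(v)$, so the same observation gives $v\in W_t(h)$. Thus $W_t(h)$ is compact. Finally, (i) with $F(v)=0$ bounds $D^*(h)$ by $c_h$ times the diameter of $\{F\le h\}$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

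We identify a set $O\subseteq\R^d$ with the event $\{m\in O\}$. A measure $\rho$ on configurations with $N$ particles per block has \emph{level} $h$ if its mass is at most $1$ and $\rho\le e^{Nh}\Pi_N$. By Lemma \ref{lem:gibbs}(i), block updates preserve this property. We regard a measure of mass less than $1$ as the law of a run that may have been killed.

Since $F$ has compact sublevel sets, a closed set disjoint from $\{F\le h\}$ satisfies $\inf F>h$. Hence, for fixed $h\ge0$ and $\delta>0$,
\begin{equation}\label{eq:tail}
\Pi_N\big(\dist(m,\{F\le h\})\ge\delta\big)\le e^{-Nh}\quad\text{for all large }N.
\end{equation}

The first lemma shows that within $e^{Nt}$ steps there is a time at which the algorithm is close to local equilibrium around points of depth at least $t$. The second shows that it then stays near such points.

\begin{lemma}\label{lem:settle}
Fix $h\ge0$, $t>0$ and a function $\delta:W_t(h)\to(0,\infty)$. There are $\alpha>0$ and points $u^1,\ldots,u^J\in W_t(h)$ such that the following holds for all large $N$. Start the algorithm from any measure $\rho_0$ of level $h$, and let $\rho_k$ be its law after $k$ steps. Then there are an integer $0\le k<\lceil e^{Nt}\rceil$ and disjoint sets of configurations $E_j\subseteq\{|m-u^j|<\delta(u^j)\}$ such that
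\begin{itemize}
\item[(i)] $\rho_k$ has mass at most $e^{-\alpha N}$ outside $E_1\cup\cdots\cup E_J$;
\item[(ii)] the restriction of $\rho_k$ to $E_j$ has level $F(u^j)+\delta(u^j)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_N$ and let $\|\cdot\|$ be the norm of $L^2(\Pi)$. All $o(1)$ terms below are uniform in $\rho_0$.

\emph{Step 1: a time with little entropy dissipation.}
Let $Q_i$ be the Markov operator of the update of block $i$. Its adjoint $Q_i^*$ in $L^2(\Pi)$ is also a $\Pi$-preserving Markov operator, and the update maps a density $f$ to $Q_i^*f$. For bounded $Y\ge0$,
\[
\E[Y^2\log Y^2]-\E[Y^2]\log\E[Y^2]\ge\Var Y.
\]
To see this, scale so that $\E[Y^2]=1$ and use $Y\log Y\ge Y-1$; the left side is then at least $2-2\E Y\ge1-(\E Y)^2$. Following Miclo \cite{miclo}, apply this inequality to $g=\sqrt f$ under the kernel of $Q_i^*$, and integrate. With $\mathcal H(f)=\int f\log f\,d\Pi$, we get
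\begin{equation}\label{eq:miclo}
\mathcal H(f)-\mathcal H(Q_i^*f)\ \ge\ \|g\|^2-\|Q_i^*g\|^2\ \ge\ \big\|\sqrt{Q_i^*f}-Q_i^*g\big\|^2.
\end{equation}
The second inequality holds because $\sqrt{Q_i^*f}\ge Q_i^*g\ge0$ and $\|\sqrt{Q_i^*f}\|=\|g\|$.

Along the run, $\mathcal H$ is non-increasing and stays in $[-1,Nh]$. So there is a $k<\lceil e^{Nt}\rceil$ such that step $k+1$ decreases $\mathcal H$ by at most $\Delta=(Nh+1)e^{-Nt}$. Let $g_0$ be the square root of the density of $\rho_k$. Let $g_1,\ldots,g_b$ be the square roots of the densities after the updates of step $k+1$.

\emph{Step 2: $g_0$ is nearly constant on small cubes.}
Fix $R$, and take $\gamma$ from Assumption \ref{as:kernel}. Let $\varphi_i$ be the conditional expectation of $g_{i-1}$ under $\Pi$, given all blocks but the $i$th. Given those blocks, $Q_i$ acts as $K^{\otimes N}$ on $L^2(q_i^{\otimes N})$. The kernel $K$ preserves both the constants and the mean-zero functions. Hence the norm of $K^{\otimes N}$ on mean-zero functions, and that of its adjoint, is at most the norm of $K$ on mean-zero functions. When $|m_{-i}|\le R$, this is at most $\sqrt{1-\gamma}$.

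By the first inequality in \eqref{eq:miclo}, the restrictions of $g_{i-1}-\varphi_i$ and $Q_i^*g_{i-1}-\varphi_i$ to $\{|m_{-i}|\le R\}$ therefore have norm at most $\sqrt{\Delta/\gamma}$. By the second, $\|g_i-Q_i^*g_{i-1}\|\le\sqrt\Delta$. So the restriction of $g_i-g_{i-1}$ to $\{|m|\le R\}$ has norm at most $3\sqrt{\Delta/\gamma}$, and the triangle inequality gives
\begin{equation}\label{eq:flat}
\int_{\{|m|\le R\}}(g_0-\varphi_i)^2\,d\Pi\le9b^2\Delta/\gamma,\qquad1\le i\le b.
\end{equation}

Let $O$ be a fixed open cube whose centre has finite $F$, so that $\Pi(O)>0$ for large $N$. Let $a(O)$ be the $\Pi$-average of $g_0$ over $O$, and put
\[
V(O)=\int_O(g_0-a(O))^2d\Pi=\min_{a\in\R}\int_O(g_0-a)^2d\Pi.
\]
The reference measure conditioned on $O$ is a product $\pi$ over the $b$ blocks. The restriction of $\Pi$ to $O$ has a density with respect to $\pi$ that varies by a factor of at most $e^{N\osc_O\Phi}$, where $\osc_O\Phi=\sup_O\Phi-\inf_O\Phi$. As $\varphi_i$ does not depend on block $i$, the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\Var_\pi(g_0)\le\sum_i\E_\pi(g_0-\varphi_i)^2$. Using \eqref{eq:flat} with $R$ large enough for $O$, we obtain
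\begin{equation}\label{eq:V}
V(O)\le e^{N\osc_O\Phi}\sum_{i=1}^b\int_O(g_0-\varphi_i)^2d\Pi\le e^{N(\osc_O\Phi-t+o(1))}.
\end{equation}
Also, since $\|g_0\|\le1$,
\begin{equation}\label{eq:a}
a(O)^2\le1/\Pi(O).
\end{equation}

\emph{Step 3: points of depth at least $t$.}
For $u\in W_t(h)$, choose an open cube $O_u$ centred at $u$, of radius at most $\delta(u)$, on which $\osc\Phi\le t/2$. Put $a=a(O_u)$. Where $g_0>2a$ we have $g_0^2\le4(g_0-a)^2$, so \eqref{eq:V} gives
\[
\rho_k(O_u\cap\{g_0>2a\})\le e^{-N(t/2+o(1))}.
\]
On the rest of $O_u$ the density of $\rho_k$ is at most $4a^2$. By \eqref{eq:a} and Lemma \ref{lem:gibbs}(ii), this is at most $e^{N(F(u)+\delta(u))}$ for large $N$.

\emph{Step 4: points of depth less than $t$.}
Let $F(u)\le h$ and $D(u)<t$. For some $\eta\in(0,t)$ there is a path from $u$ to a point $v$ with $F(v)\le F(u)-\eta$, along which $F\le F(u)+t-\eta$. Choose $r>0$ so small that $\osc\Phi\le\eta/4$ on every cube of radius $r$ centred on the path, and $F\ge F(u)-\eta/4$ on the closed cube of radius $r$ around $u$. The latter is possible by lower semicontinuity.

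Pick points $u=v^0,\ldots,v^n=v$ on the path with $|v^{j+1}-v^j|<r$. Let $O^j$ be the open cube of radius $r$ around $v^j$, and put $a_j=a(O^j)$. The open set $O^j\cap O^{j+1}$ contains $v^j$. Lemma \ref{lem:gibbs}(ii) and \eqref{eq:V} therefore give
\[
(a_j-a_{j+1})^2\le\frac{2V(O^j)+2V(O^{j+1})}{\Pi(O^j\cap O^{j+1})}\le e^{N(F(u)-3\eta/4+o(1))}.
\]
By \eqref{eq:a}, $a_n^2\le e^{N(F(u)-\eta+o(1))}$. Since $n$ does not depend on $N$, it follows that $a_0^2\le e^{N(F(u)-3\eta/4+o(1))}$. Put $O_u=O^0$. Then $\Pi(O_u)\le e^{-N(F(u)-\eta/4+o(1))}$, and so
\[
\rho_k(O_u)=V(O_u)+a_0^2\,\Pi(O_u)\le e^{-N(\eta/2+o(1))}.
\]

\emph{Step 5: covering.}
The cubes $O_u$ depend on neither $N$ nor $\rho_0$, and finitely many of them cover the compact set $\{F\le h\}$. On the closed complement of their union we have $\inf F>h$. This complement has exponentially small $\rho_k$-mass, because $\rho_k$ has level $h$. Let $u^1,\ldots,u^J$ be those centres of the finite cover that lie in $W_t(h)$. The sets $O_{u^j}\cap\{g_0\le2a(O_{u^j})\}$, made disjoint, are the required $E_j$.
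\end{proof}

The next lemma allows the number of particles to vary, for use in Appendix \ref{app:schedule}.

\begin{lemma}\label{lem:hold}
Let $F(u)<\infty$ and $t,\epsilon>0$. For every sufficiently small $\delta>0$ there is an $N'$ with the following property. Let $Z^0,\ldots,Z^r$, $r\ge1$, be a random sequence of configurations, possibly killed, in which $Z^j$ has $N(j)\ge N'$ particles per block. Suppose that
\begin{itemize}
\item $|m(Z^0)-u|<\delta$;
\item consecutive values of $m$ differ by at most $\delta$ outside a single block;
\item the law of each $Z^j$, on survival, has level $F(u)+2\delta$.
\end{itemize}
Then
\[
\Prob\big(Z^r\text{ survives and }\dist(m(Z^r),B_t(u))\ge\epsilon\big)\le e^{-\delta N(r)}+\sum_{j=1}^re^{-(t+\delta)N(j)}.
\]
\end{lemma}

\begin{proof}
The sets $B^\eta=\{v:F(v)\le F(u)+\eta,\ H(u,v)\le F(u)+t+2\eta\}$ are compact by \eqref{eq:compact}, and they decrease to $B_t(u)$ as $\eta\downarrow0$. Fix $\eta>0$ such that $B^\eta$ lies within $\epsilon/2$ of $B_t(u)$. Put $h=F(u)+t+\eta$, and let $\delta<\min\{\epsilon/2,\eta/3,\eta/(3c_h)\}$.

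By \eqref{eq:tail}, the probability that $Z^j$ survives and $m(Z^j)$ is at distance at least $\delta$ from $\{F\le h\}$ is at most $e^{-(t+\delta)N(j)}$. In the same way, the probability that $Z^r$ survives and $m(Z^r)$ is at distance at least $\delta$ from $\{F\le F(u)+\eta\}$ is at most $e^{-\delta N(r)}$.

Suppose that $Z^r$ survives and none of these events occurs. Then there are points $v^j\in\{F\le h\}$ within $\delta$ of $m(Z^j)$, with $v^0=u$ and $F(v^r)\le F(u)+\eta$. Consecutive points differ by at most $3\delta$ outside a single block. Lemma \ref{lem:land}(i) and concatenation of paths give $H(u,v^r)\le h+3c_h\delta\le h+\eta$. So $v^r\in B^\eta$, and $\dist(m(Z^r),B_t(u))<\epsilon$.
\end{proof}

It remains to pass from averages to variational parameters. Let $m^{k,i}$ be the value of $m$ after the update of block $i$ in step $k$, so that $\lambda_i^k=\ell_i(m^{k,i})$.

\begin{lemma}\label{lem:param}
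Let $E$ be a compact set of points of positive depth, and let $\epsilon>0$. There is an $\epsilon'>0$ such that, if $\dist(m^{k,i},E)<\epsilon'$ for all $i$, then $\dist(\lambda^k,\ell(E))<\epsilon$.
\end{lemma}

\begin{proof}
Otherwise, compactness gives points $u^1,\ldots,u^b\in E$ such that $u^i$ and $u^{i-1}$ agree outside block $i$, while $(\ell_i(u^i))_{i\le b}$ is at distance at least $\epsilon$ from $\ell(E)$. By Lemma \ref{lem:land}(ii), each block of a point of $E$ is determined by the other blocks. So $u^1=\cdots=u^b$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The function $\Psi(\lambda,v)=\langle\lambda,v\rangle-A(\lambda)-\Phi(v)$ is continuous on $\Lambda\times\R^d$, and $\Psi(\lambda,\nabla A(\lambda))=-L(\nabla A(\lambda))$. The initial law has density $\Gamma_Ne^{N\Psi(\lambda^0,m)}$ with respect to $\Pi_N$. By Chernoff's bound, the initial $m$ lies in any fixed neighbourhood of $\nabla A(\lambda^0)$, except with exponentially small probability. With Lemma \ref{lem:gibbs}(ii), this gives the following fact.
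\begin{quote}
$(\ast)$ For every $\delta>0$, after the removal of an exponentially small mass, the initial law has level $h_0+\delta$ and is carried by $\{|m-\nabla A(\lambda^0)|<\delta\}$.
\end{quote}

Part (i): Write $W=W_t(h_0)$. By Lemma \ref{lem:land}(iii), applied to $W_{t/2}(h_0+1)$, there are $h>h_0$ and $0<t_1<t$ with $W_{t_1}(h)=W$. By Lemma \ref{lem:land}(ii), $B_{t_1}(u)\subseteq W$ for every $u\in W$. Take $\epsilon'$ from Lemma \ref{lem:param} with $E=W$. For $u\in W$, take $\delta(u)$ from Lemma \ref{lem:hold} applied to $(u,t_1,\epsilon')$.

By $(\ast)$, we may assume that the law of the run has level $h$ at all times. Let $k\ge e^{Nt}$. Apply Lemma \ref{lem:settle}, with parameters $h$, $t_1$ and $\delta(\cdot)$, from time $k-\lceil e^{Nt_1}\rceil$, which is non-negative for large $N$. At some time before $k$, the law splits into an exponentially small remainder and $J$ pieces. The run started from the $j$th piece satisfies the hypotheses of Lemma \ref{lem:hold} at $u^j$. For each $i$, that piece therefore contributes at most
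\[
e^{-\delta(u^j)N}+b\lceil e^{Nt_1}\rceil e^{-(t_1+\delta(u^j))N}
\]
to $\Prob(\dist(m^{k,i},W)\ge\epsilon')$. These bounds are exponentially small and do not depend on $k$. Sum them over $i$ and $j$, and apply Lemma \ref{lem:param}.

Part (ii): By Lemma \ref{lem:land}, $B_t(u)$ is a compact set of points of positive depth. Take $\epsilon'$ from Lemma \ref{lem:param} with $E=B_t(u)$, and $\delta$ from Lemma \ref{lem:hold} applied to $(u,t,\epsilon')$. It is enough to find a $k_1$, independent of $N$, such that the law after $k_1$ steps, less an exponentially small mass, has level $F(u)+\delta$ and is carried by $\{|m-u|<\delta\}$. Those two lemmas then give the claim with $k_0=k_1+1$.

In case (a), $(\ast)$ gives this with $k_1=0$.

In case (b), given the configuration after step $k-1$, the configuration after step $k$ has density $\Gamma_Ne^{N\Psi(\lambda^k,m^{k,b})}$ with respect to $\Pi_N$. Here $\lambda^k$ is viewed as a function of the two configurations. If $m^{k-1,b}$ and $m^{k,b}$ are within $r$ of $u$, then so are all the $m^{k,i}$, and $\lambda^k$ is within $O(r)$ of $\ell(u)$. Hence there is an $r\in(0,\delta)$ such that, on this event, the density is at most $e^{N(F(u)+\delta)}$ for large $N$.

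Choose $k_1\ge2$ such that the mean parameters of CAVI after $k_1-1$ and $k_1$ steps are within $r/2$ of $u$. The maps $\nabla A_i\circ\ell_i$ are continuous on $\mathsf C$, and Chernoff's bound holds uniformly over compact subsets of $\Lambda_i$. By induction over the first $bk_1$ updates, $m^{k_1-1,b}$ and $m^{k_1,b}$ are within $r/2$ of their CAVI counterparts, except with exponentially small probability. The law after $k_1$ steps, restricted to this event, has the required properties.
\end{proof}

\section{Proof of Theorem \ref{th:schedule}}\label{app:schedule}

\begin{proof}
We first bound the effect of adding particles. Write $N=N_k$ and $n=N_k-N_{k-1}$. Draw the extra particles of all blocks at the start of step $k$, and leave those of block $i$ unused until its turn. The step then consists of $b+1$ \emph{padded} configurations, each with $N$ particles per block.

Since $T$ is bounded, the averages over the first $N-n$ particles and over all $N$ particles differ by $O(n/N)$. Moreover, $\Phi$ is bounded and Lipschitz on $\mathsf C$. So $\Pi_{N-n}$, with the extra particles appended, has density $e^{O(n)}$ with respect to $\Pi_N$. The same is true of the measure $\Pi_{N,i}$, defined like $\Pi_N$ but with the blocks after the $i$th averaged over their first $N-n$ particles. The update of block $i$ leaves $\Pi_{N,i}$ invariant, by the proof of Lemma \ref{lem:gibbs}(i).

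Consequently, there is a constant $c_0$ such that step $k$ worsens a constant upper or lower bound on the density with respect to $\Pi$ by a factor of at most $e^{c_0(N_k-N_{k-1})}$. This applies to each padded configuration of the step. We draw two conclusions, enlarging $c_0$ to account for the initial law.
\begin{itemize}
\item[(A)] The law $\rho_k$ after $k$ steps satisfies $e^{-c_0N_k}\Pi_{N_k}\le\rho_k\le e^{c_0N_k}\Pi_{N_k}$.
\item[(B)] Fix $\delta>0$. For large $j$, a measure of level $h\ge0$ at time $j$ evolves into measures of level $h+\delta$ up to time $4j$. This is because $N_{4j}/N_j\to1$.
\end{itemize}
Padding changes the averages by $o(1)$. We may therefore apply Lemma \ref{lem:hold} to the padded configurations, and Lemma \ref{lem:param} to the averages actually in use.

Part (i): Put $W=W_{1/c}(c_0)$. By Lemma \ref{lem:land}, there are $0<t_1<t_2<1/c$ such that $W_{t_1}(c_0)=W$, and $B_{t_2}(u)\subseteq W$ for $u\in W$. Take $\epsilon'$ from Lemma \ref{lem:param} with $E=W$, and $\delta(u)$ from Lemma \ref{lem:hold} applied to $(u,t_2,\epsilon'/2)$.

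Consider the $\lceil e^{t_2N_k}\rceil$ steps preceding step $k$. As $ct_2<1$, they lie in $[k/2,k]$ for large $k$, and their sample sizes are $N_k(1+o(1))$. The sample size changes at most $N_k$ times. So this window contains $\lceil e^{Nt_1}\rceil+1$ consecutive times with a common sample size $N$. By (A), Lemma \ref{lem:settle} applies on this stretch with parameters $c_0$, $t_1$ and $\delta(\cdot)$.

By (B), the $j$th resulting piece keeps level $F(u^j)+2\delta(u^j)$ up to time $k$. Lemma \ref{lem:hold} bounds its contribution to the probability that a given padded average of step $k$ is at distance at least $\epsilon'/2$ from $W$ by
\[
e^{-\delta(u^j)N}+(b+1)\big(\lceil e^{t_2N_k}\rceil+1\big)e^{-(t_2+\delta(u^j))N}.
\]
This tends to $0$, since $N/N_k\to1$. Lemma \ref{lem:param} completes the proof of (i).

Part (ii): Put $t_1=1/(2c)$. Take $\epsilon'$ from Lemma \ref{lem:param} with $E=B_{1/c}(u)$. Choose $\delta$ small enough for Lemma \ref{lem:hold} applied to $(u,1/c,\epsilon'/2)$. By Lemma \ref{lem:land}(iii), we can also arrange that
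\begin{equation}\label{eq:gap}
W_{t_1}(F(u)+2\delta)=W_{t_1}(F(u)).
\end{equation}
Let $r_0$ be large. Start an auxiliary run at time $j_{r_0}=2^{r_0}$ from the law $\sigma$ obtained by conditioning $\Pi_{N_{j_{r_0}}}$ on $\{|m-u|<\delta\}$. By Lemma \ref{lem:gibbs}(ii), $\sigma$ has level $F(u)+\delta$.

We kill this run on rare events, so that it has level $F(u)+\delta$ at a sequence of times $j_r\in[2^r,2^{r+1}]$, $r\ge r_0$. Suppose that this holds at time $j_r$. By (B), the run has level $F(u)+2\delta$ up to time $2^{r+2}$. On $[2^{r+1},2^{r+2}]$ the sample size takes $O(r)$ values, and each such value $N$ satisfies $e^{Nt_1}=2^{r/2+o(r)}$. So this interval contains $\lceil e^{Nt_1}\rceil+1$ consecutive times with a common sample size $N$.

Apply Lemma \ref{lem:settle} on this stretch, with parameters $F(u)+2\delta$ and $t_1$ and with the constant function $\delta$. Let $j_{r+1}$ be the time it provides, and kill the run if it is then outside the sets $E_j$. This removes mass at most $e^{-\alpha N_{2^r}}$. By \eqref{eq:gap} and the disjointness of the $E_j$, what remains has level $F(u)+\delta$. The induction is complete.

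The killed run has level $F(u)+2\delta$ at all times. By Lemmas \ref{lem:hold} and \ref{lem:param}, for every $k>2^{r_0}$ the auxiliary run satisfies $\dist(\lambda^k,\ell(B_{1/c}(u)))<\epsilon$, except with probability at most
\[
\sum_{r\ge r_0}e^{-\alpha N_{2^r}}+be^{-\delta N_k}+b(b+1)\sum_{j>2^{r_0}}e^{-(1/c+\delta)N_j}.
\]
Both series converge because $N_j\sim c\log j$, so we can fix $r_0$ for which this bound is at most $1/2$. By the lower bound in (A), $\rho_{2^{r_0}}\ge p_0\sigma$ for some $p_0>0$. The Markov property then gives probability at least $p_0/2$ for the original run, which proves (ii).

Finally, if $cD^*<1$, then $\{D\ge1/c\}$ is the set of global maximisers. If $cD^*>1$, some $u$ has $F(u)>0$ and $D(u)>1/c$, and $F=F(u)$ on $B_{1/c}(u)$. The last two assertions follow from (i), (ii) and the continuity of the ELBO on $\Lambda$.
\end{proof}

\section{Proof of Proposition \ref{pr:exact}}\label{app:exact}

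\begin{proof}
The point mass at $(1,3)$ has ELBO $\beta/2$. If $q_1(1)\le1/2$, then $G_j(q_1(1))\le0$ for every $j$, so the ELBO is at most the entropy of $q$, which is at most $\log6$. It is therefore enough to show that $q_1^k(1)\le1/2$ with probability tending to $1$ in the stated limit.

Let $s_k$ be the proportion of ones among the samples from $q_1^k$. Then $q_2^k(j)\propto e^{\beta G_j(s_k)}$ and $q_1^{k+1}(1)=g(s_k)$, where
\[
\log\frac{g(s)}{1-g(s)}=\beta\,\frac{-8e^{\beta G_1(s)}-4e^{\beta G_2(s)}+7e^{\beta G_3(s)}}{e^{\beta G_1(s)}+e^{\beta G_2(s)}+e^{\beta G_3(s)}}.
\]
Given $s_k$, the variable $Ns_{k+1}$ is $\mathrm{Binomial}(N,g(s_k))$. This finite chain has positive transition probabilities, so its law converges to a stationary law $\pi_N$.

Let $I_0=[0,0.24]$, $I_1=(0.24,0.49]$ and $I_2=(0.49,1]$. We have $G_1>\max\{G_2,G_3\}$ on $I_0$, and $G_2>G_3$ on $I_0\cup I_1$. For large $\beta$, it follows that
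\[
g\le e^{-7.9\beta}\text{ on }I_0,\qquad g\le e^{-3.9\beta}\text{ on }I_1,\qquad1-g\ge\tfrac12e^{-7\beta}\text{ on }[0,1].
\]
A $\mathrm{Binomial}(N,g)$ variable exceeds $aN$ with probability at most $2^Ng^{aN}$. It is at most $0.49N$ with probability at least $(1-g)^{\lceil0.51N\rceil}$. Put $\omega=e^{-\beta N}$. For large $\beta$ and $N$, the transition kernel $P$ therefore satisfies
\begin{align*}
&P(s,I_1)\le\omega^{1.85},\quad P(s,I_2)\le\omega^{3.85}&&(s\in I_0),\\
&P(s,I_1)\le1/4,\quad P(s,I_2)\le\omega^{1.9}&&(s\in I_1),\\
&P(s,I_0\cup I_1)\ge\omega^{3.6}&&(s\in I_2).
\end{align*}
Let $\phi$ be the stationary flow into $I_2$, which equals the flow out of $I_2$. Then
\[
\omega^{3.6}\pi_N(I_2)\le\phi\le\omega^{3.85}+\omega^{1.9}\pi_N(I_1),\qquad
\pi_N(I_1)\le\omega^{1.85}+\tfrac14\pi_N(I_1)+\phi.
\]
These inequalities give $\pi_N(I_1)=O(\omega^{1.85})$, then $\phi=O(\omega^{3.75})$, and finally $\pi_N(I_2)=O(\omega^{0.15})$. So $\pi_N(I_0)\to1$, and $g\le1/2$ on $I_0$.
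\end{proof}

\end{document}
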